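# HOW MUCH MEMORY DOES IT TAKE TO FOLLOW THE LEADER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization with $G$-Lipschitz losses $f_t$ in dimension $d$, when the running sum $f_1+\dots+f_t$ is $\mu t$-strongly convex but individual losses may be flat. Follow-the-Leader has logarithmic regret here, but it stores all $T$ losses. We determine the optimal regret when there is room for only $S$ of them. Up to logarithmic factors, and for $d$ at least polylogarithmic, it is $\frac{G^2}{\mu}\big(1+\sqrt{T\min(S,d)}/S\big)$ until $S$ reaches the condition number $\kappa$, where it drops to $G^2/\mu$. Thus $\tilde\Theta(\min(\kappa,\sqrt{dT},T))$ stored losses are necessary and sufficient for polylogarithmic regret. The algorithm turns a replay buffer into hints about the comparison point. The lower bound covers every way of using the memory.

## 1 BACKGROUND AND GOALS

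In most learning problems, curvature is a property of the whole dataset. The loss of a linear model on one example is flat in all directions but one, and strong convexity appears only after many losses are added. Stochastic optimization accommodates this, because its fast rates need only the *expected* loss to be strongly convex. This paper asks what happens when the examples arrive in an arbitrary order.

In online convex optimization (Zinkevich, 2003), a learner plays $z_t$ in a convex domain $W$ and then sees a convex loss $f_t$. Its regret is

$$R_T(\mathring u)=\sum_{t=1}^T \big(f_t(z_t)-f_t(\mathring u)\big),\qquad R_T=\max_{\mathring u\in W}R_T(\mathring u).$$

The counterpart of a strongly convex expected loss is *cumulative* strong convexity:

$$f_1+\dots+f_t\ \text{ is }\mu t\text{-strongly convex on }W\text{ for every }t. \tag{1}$$

Under (1), consecutive minimizers of the running sum are within $2G/(\mu t)$ of each other. Follow-the-Leader, which plays the latest minimizer, therefore has regret at most $2G^2(1+\ln T)/\mu$. To do so it keeps the entire past.

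Methods that discard each loss after using it need curvature round by round. Hazan et al. (2007) assume that every loss is strongly convex or exp-concave. Bartlett et al. (2007) add up the moduli of the individual losses, which may almost all be zero. Universal methods (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018) remove the need to know the modulus, and Asgari (2026) charges for each round that falls short of it. None of these guarantees gives a fast rate under (1) alone.

Our starting point is *Primal Optimism in Online Optimization* (Anonymous). Given arbitrary hints $v_t$ about $\mathring u$, that paper obtains, on a domain of diameter $D$,

$$\sum_{t=1}^T\langle g_t,z_t-\mathring u\rangle\le\tilde O\left(GD+\sqrt{\sum_{t=1}^T\|g_t\|^2\|v_t-\mathring u\|^2}\right). \tag{2}$$

It uses this bound to adapt to a strongly convex expected loss. We will see that the freedom to choose $v_t\ne z_t$ is also what allows a learner to exploit (1).

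### 1.1 Our Goal: The Tradeoff Between Memory and Regret

Suppose the learner has as many bits of memory as it takes to write down $S$ losses. Let $\kappa=L/\mu$ if the losses are $L$-smooth, and $\kappa=\infty$ otherwise. We prove that the minimax regret is, up to logarithmic factors,

$$\frac{G^2}{\mu}\times\begin{cases}1+\dfrac{\sqrt{T\min(S,d)}}{S}&\text{if }S\ll\kappa,\\[2mm] 1&\text{if }S\gg\kappa.\end{cases} \tag{3}$$

At $S=1$ this is the rate of gradient descent with no curvature, and at $S=T$ it is the rate of Follow-the-Leader. In between, the regret falls like $S^{-1/2}$ until $S=d$, and like $S^{-1}$ afterwards. Smoothness does not improve the rate until $S$ reaches $\kappa$, at which point it removes the whole polynomial dependence on $T$.

To our knowledge, neither a fast rate with sublinear memory nor a memory lower bound was known under (1). Memory tradeoffs have been established for expert advice (Srinivas et al., 2022; Peng & Rubinstein, 2023), offline convex optimization (Marsden et al., 2022), streaming linear programming (Assadi et al., 2019) and continual learning (Chen et al., 2022). The last two are closest to our lower bound, since they also rest on communication with few rounds.

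### 1.2 Replay as a Source of Hints

An obvious use of a buffer is to sample past losses and minimize their sum. Even for one-dimensional quadratics, this locates the leader only to accuracy $S^{-1/2}$, while (2) calls for accuracy $T^{-1/2}$.

We sample a different object. With $g_t=\nabla f_t(z_t)$, define the Bregman divergence at the learner's own play:

$$B_t(x)=f_t(x)-f_t(z_t)-\langle g_t,x-z_t\rangle\ge0 .$$

Then

$$R_T(\mathring u)=\sum_{t=1}^T\langle g_t,z_t-\mathring u\rangle-\sum_{t=1}^TB_t(\mathring u). \tag{4}$$

A comparison point with large $\sum_tB_t(\mathring u)$ comes with a large negative term, which pays for inaccurate hints. So the hints only need to locate the points at which this sum is small. The sum is strongly convex by (1), and its terms are nonnegative. It suffices to minimize it *up to a constant factor*, and this can take far fewer samples.

### 1.3 Paper Organization

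Section 1.4 defines the model. Section 2 applies the results to learners that use only gradient feedback. Section 3 outlines the arguments, and Section 4 states and proves the main theorems. Section 5 relates the algorithm to variance reduction and lists open questions. Three technical lemmas are proved in the appendix.

### 1.4 Setting and Notation

Let $H=\mathbb R^d$ with Euclidean norm $\|\cdot\|$. The domain $W\subset H$ is compact and convex, with diameter $D$ and projection $\Pi_W$. We write $B_{1:t}=\sum_{i\le t}B_i$ and $[n]=\{1,\dots,n\}$.

The losses come from a known family $\mathcal F$ of at most $2^\ell$ convex functions on $H$, so that each is described by $\ell$ bits. We take $T\ge2$ and $\ell\ge4d\log_2T$, which means that a loss takes at least as much room as a vector. Each $f\in\mathcal F$ has a fixed choice of subgradient $\nabla f$, with $\|\nabla f\|\le G$ on $W$. Given $\kappa\in[1,\infty]$, each $f$ is also $L$-smooth on $H$ with $L=\kappa\mu$. This is no restriction when $\kappa=\infty$. Every loss sequence satisfies (1), which implies $D\le2G/\mu$.

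A learner **has memory $S$**, for an integer $S\ge1$, if it carries a string of $S\ell$ bits from one round to the next. It chooses $z_t$ from this string, sees all of $f_t$, and then rewrites the string in any way it likes. Computation within a round is unrestricted. The problem parameters, the round number and a private random seed are available for free.

Put $K=\lceil\log_2T\rceil$ and $\Lambda=\lceil\log_2(T\ell)\rceil$. In our results, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\Lambda$.

## 2 APPLICATION: GRADIENTS CANNOT REPLACE REPLAY

Online convex optimization is usually reduced to online linear optimization by keeping only $g_t$. Under (1), this reduction loses almost the entire benefit of curvature.

Fix an integer $q\ge1$. Consider any learner that extracts at most $T^q$ bits from each loss while that loss is current, and remembers all of them. For example, it may request polynomially many values, gradients and Hessians, each to polynomially many digits. This includes finite-precision versions of gradient descent, Online Newton Step and MetaGrad.

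If $\ell=T^{q+1}$, such a learner has memory $S=1$. For large $T$, Theorem 3 gives an instance with $d$ and $\kappa$ both polylogarithmic in $T$ on which

$$\mathbb E[R_T]\ge\tilde\Omega\left(\frac{G^2}{\mu}\sqrt T\right).$$

On the same instance, Theorem 2 stores polylogarithmically many losses and achieves

$$\mathbb E[R_T]\le O\left(\frac{G^2}{\mu}\log T\right).$$

It uses one gradient per round, plus polylogarithmically many gradients of stored losses over the whole run.

The tradeoff does not depend on the losses having long descriptions. Take $\kappa=\infty$, let $d$ be a large enough power of $\log T$, and let $\ell=4dK$. Then $\tilde\Theta(\sqrt T)$ *bits* are necessary and sufficient for polylogarithmic regret.

## 3 SKETCH OF APPROACH

### 3.1 Building the Hints

At each time $t=2^k$, we estimate the minimizer of $B_{1:t}$ from a reservoir sample (Vitter, 1985). The estimate serves as the hint until time $2t$. Because the hint changes so rarely, we can use it by restarting gradient descent there, in the epoch style of Hazan & Kale (2014). This takes the place of (2) and keeps the proof self-contained.

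There are three estimators, one for each part of (3). Stochastic gradient descent on $s$ samples has error of order $s^{-1/2}$. For smooth losses, its noise is controlled by the value of $B_{1:t}$ itself, so $\tilde O(\kappa)$ samples suffice. For nonsmooth losses, a Gaussian perturbation makes the empirical minimizer multiplicatively stable, and this gives error $\tilde O(\sqrt d/s)$.

### 3.2 Hiding the Leader

The adversary picks a secret vertex $u$ of a cube and presents nonnegative losses that all vanish at $u$. The learner cannot build up negative regret against $u$ during this stage. The game ends with random linear losses whose totals favor $u$. A learner that does not know $u$ cannot predict them.

The difficulty is that a strongly convex sum determines its minimizer. We encode $u$ as a path through several random tables, and let each loss reveal a small piece of one table. Condition (1) requires the adversary to show all the pieces only once each time $t$ doubles. The learner therefore gets about $\log T$ passes over the tables, which is too few to follow the path without storing them.

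It remains to turn the pieces into *smooth* convex losses whose sum is strongly convex *everywhere* on the cube, although no single piece identifies $u$. Lemma 5 does this using the coordinates $1-|x_i|$. These describe the position of $x$ relative to its nearest vertex, whichever vertex that is.

## 4 ALGORITHM AND ANALYSIS

Let $t_k=2^k$ and $s=\lfloor(S-1)/(2K)\rfloor$. A *hint routine* receives $s$ independent uniform draws from $B_1,\dots,B_t$ and returns $v\in W$. Write $\overline B=B_{1:t}/t$ and $c=\arg\min_W\overline B$. The routine has **accuracy $(\alpha,\rho)$**, with $\rho>0$, if it always satisfies

$$\mathbb E\|v-c\|^2\le\frac{\alpha\overline B(c)}{\mu}+\frac{\rho^2G^2}{\mu^2}. \tag{5}$$

Fix a $(D/T^2)$-net of $W$ with at most $(1+2T^2)^d\le2^\ell$ points. Let $\operatorname{round}(x)$ be a net point nearest to $x$.

---

**Algorithm 1** Hints from Replay

**Input:** a hint routine with accuracy $(\alpha,\rho)$.

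Set $\eta_k=\frac{24+\alpha K}{\mu t_k}+\frac{\rho}{\mu\sqrt{t_k}}$. Create buffers $0,\dots,K-1$ with $s$ slots each. Let $z_1$ be any net point.

**For** $t=1,\dots,T$:

1. Play $z_t$, receive $f_t$, and set $g_t=\nabla f_t(z_t)$.
2. In each buffer $k$ with $t\le t_k$, overwrite each slot with $(f_t,z_t)$, independently with probability $1/t$.
3. If $t=t_k$ for some $k<K$, run the hint routine on the divergences recorded in buffer $k$ to get $v_k$. Set $z_{t+1}=\operatorname{round}(v_k)$.
4. Otherwise, take $k$ with $t_k<t\le2t_k$ and set $z_{t+1}=\operatorname{round}(\Pi_W(z_t-\eta_kg_t))$.

---

The algorithm stores at most $(2Ks+1)\ell\le S\ell$ bits. We begin with the formal version of (3), and then prove the two theorems behind it.

**Corollary 1.** *Let $\mathcal R$ be the minimax expected regret with memory $S$, in the worst case over $W$ and $\mathcal F$. There is an absolute constant $C$ such that, whenever $d\ge\Lambda^C$,*

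$$\mathcal R=\begin{cases}\tilde\Theta\left(\dfrac{G^2}{\mu}\left(1+\dfrac{\sqrt{T\min(S,d)}}{S}\right)\right)&\text{if }S\le\kappa/\Lambda^C,\\[3mm] \tilde\Theta\left(G^2/\mu\right)&\text{if }S\ge\kappa\Lambda^C.\end{cases}$$

*This holds for both oblivious and adaptive adversaries.*

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, first let $W$ be a segment $[-r,r]$ with $r=G/(2\mu)$, and repeat the loss $\frac\mu2(x-br)^2$ for one random sign $b$. The first round shows that $\mathcal R\ge G^2/(8\mu)$. This settles the second case, and also the first when $S>T/\Lambda^C$. Theorem 3 supplies the rest. $\square$

**Theorem 2.** *With a suitable hint routine, Algorithm 1 achieves each of the following bounds against any adaptive adversary satisfying (1):*

$$\begin{aligned}
\text{(a)}\quad&\mathbb E[R_T]\le O\Big(\tfrac{G^2}{\mu}\big(K+\sqrt{TK/S}\big)\Big),\\
\text{(b)}\quad&\mathbb E[R_T]\le O\Big(\tfrac{G^2}{\mu}\big(K^2+K^{5/2}\sqrt{dT}/S\big)\Big),\\
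\text{(c)}\quad&\mathbb E[R_T]\le O\Big(\tfrac{G^2}{\mu}K\Big)\quad\text{if }S\ge5\kappa K^3.
\end{aligned}$$

*Proof.* Let $\mathring u$ be the best point in hindsight. For $k<K$, let $c_k$ minimize $B_{1:t_k}$ over $W$, with minimum value $\beta_k$. Set $c_K=\mathring u$ and $\beta_K=B_{1:T}(\mathring u)$. Strong convexity and $B_t\ge0$ give

$$\frac{\mu t_k}2\|c_{k+1}-c_k\|^2\le B_{1:t_k}(c_{k+1})-\beta_k\le\beta_{k+1}-\beta_k.$$

In particular, $\beta_k\le\beta_K$. Put $e_k=t_k\|c_k-\mathring u\|^2$. Since $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we have $e_k\le\frac34e_{k+1}+\frac6\mu(\beta_{k+1}-\beta_k)$. Summing and using $e_K=0$,

$$\sum_{k<K}t_k\|c_k-\mathring u\|^2\le\frac{24\beta_K}{\mu}. \tag{6}$$

The coins of buffer $k$ affect no play up to time $t_k$. Conditional on those rounds, its slots are therefore independent and uniform, and (5) gives

$$\mathbb E\|v_k-c_k\|^2\le\frac{\alpha\,\mathbb E[\beta_K]}{\mu t_k}+\frac{\rho^2G^2}{\mu^2}.$$

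Now use $\frac12\|v_k-\mathring u\|^2\le\|v_k-c_k\|^2+\|c_k-\mathring u\|^2$. The quantity $1/\eta_k$ is at most both $\mu t_k/(24+\alpha K)$ and $\mu\sqrt{t_k}/\rho$. Together with (6), this yields

$$\mathbb E\sum_{k<K}\frac{\|v_k-\mathring u\|^2}{2\eta_k}\le\mathbb E[\beta_K]+\frac{\rho G^2}{\mu}\sum_{k<K}\sqrt{t_k}. \tag{7}$$

Each rounding increases the squared distance to $\mathring u$ by at most $2D^2/T^2$. The usual telescoping argument for gradient descent thus gives

$$\sum_{t_k<t\le\min(2t_k,T)}\langle g_t,z_t-\mathring u\rangle\le\frac{\|v_k-\mathring u\|^2}{2\eta_k}+\frac{\eta_kt_kG^2}2+\frac{t_kD^2}{\eta_kT^2}.$$

The last terms sum to at most $G^2/\mu$, and round 1 contributes at most $GD\le2G^2/\mu$. Substitute these bounds into (4). The negative term there cancels $\mathbb E[\beta_K]$ in (7). Since $\sum_{k<K}\sqrt{t_k}\le4\sqrt T$,

$$\mathbb E[R_T]\le\frac{G^2}\mu\left(3+12K+\frac{\alpha K^2}2+6\rho\sqrt T\right).$$

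It remains to insert the accuracies from Lemma 4.

- For (a), use $s+1\ge S/(2K)$.
- For (b), if $s\ge K$ then $\lfloor s/K\rfloor\ge S/(8K^2)$. If $s<K$ then $S\le2K^2$, and routine (a) already has $\rho\le2\le4K^2/S$.
- For (c), the condition on $S$ gives $s\ge\kappa K^2$. $\square$

If (1) holds only for $t\ge t_0$, one can run ordinary gradient descent until the first $t_k\ge t_0$. The same proof then applies, with an additional $O(GD\sqrt{t_0})$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose $d\ge\Lambda^C$ and $S\le\min(\kappa,T)/\Lambda^C$. Then there are $W$, $\mathcal F$ and a distribution over loss sequences satisfying (1) on which every learner with memory $S$ has*

$$\mathbb E[R_T]\ge\frac1{\Lambda^C}\cdot\frac{G^2}{\mu}\cdot\frac{\sqrt{T\min(S,d)}}{S}.$$

*Proof.* Rescaling the losses and the domain changes $G$ and $\mu$ arbitrarily while preserving $\kappa$ and $\mu R_T/G^2$. So it suffices to treat one pair $(G_0,\mu_0)$. The distribution will not depend on the learner, and we may therefore fix the learner's random seed.

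**Parameters.** Let $m=2\Lambda$, and take $d_0$, $L_0$ and $\nu$ from Lemma 5. Set

$$N=\min(S,\lfloor d/d_0\rfloor),\qquad J=256m^4\lceil S/N\rceil,\qquad h=\lfloor\ell/(4\Lambda)\rfloor,$$

$$M=Jh,\qquad E=NmJ,\qquad G_0=2L_0\sqrt{d_0},\qquad\mu_0=\frac{\nu}{4E}.$$

The quantities $d_0$, $L_0$, $G_0$ and $1/\nu$ are bounded by fixed powers of $\Lambda$, and $E\le512m^5S$. For large $C$, the hypotheses ensure that $N\ge1$, $h\ge\ell/(8\Lambda)$, $E\le T/2$ and $L_0/\mu_0\le\kappa$. It follows that $M\le T\ell\le2^{m/2}$ and

$$NM\ge64m^3S\ell. \tag{8}$$

**The secret.** Let $W=([-1,1]^{d_0})^N$, padded with zero coordinates to lie in $\mathbb R^d$. For each block $i\in[N]$, draw independent uniformly random tables $\pi^i_1,\dots,\pi^i_m:[M]\to[M]$. Let $a^i_0,\dots,a^i_m$ and $u^i$ be the path and vertex they define in Lemma 5, and put $u=(u^1,\dots,u^N)$.

One fixed coordinate of block $i$, which we call $x[i]$, satisfies $u[i]=b_i:=(-1)^{a^i_m}$. Since $M$ is even, $b_i$ is a uniform sign.

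Split $[M]$ into $J$ intervals of length $h$. For each block $i$, table $j$ and interval $A$, Lemma 5 gives a *table loss* $f_{j,\pi^i_j|_A}$ acting on block $i$. There are $E$ of these. They are nonnegative and vanish at $u$, and their sum is $\nu$-strongly convex on $W$. Each is $L_0$-smooth with zero gradient at $u$, so its gradient has norm at most $G_0$ on $W$.

**The sequence.** Let $k^*$ be the largest integer with $2^{k^*}E\le T/2$. Let $\tau$ be the largest odd integer at most $T/(2N)$, so that $\tau\ge T/(6N)$. There are three stages.

1. Present $\frac{\nu}{2E}\|x\|^2$ for $E$ rounds.
2. Make passes $k=0,\dots,k^*-1$. Pass $k$ presents every table loss $2^k$ times in a fixed order, with all odd $j$ before all even $j$.
3. For $i=1,\dots,N$ in turn, draw $\epsilon^i\in\{\pm1\}^\tau$ uniformly subject to $\operatorname{sign}(\sum_r\epsilon^i_r)=-b_i$. Present the losses $G_0\epsilon^i_r\,x[i]$ for $r=1,\dots,\tau$. Fill any remaining rounds with the zero loss.

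At most $2+2N+EM^h\le2^\ell$ different functions can occur, and they form $\mathcal F$. For $t\le E$, the running sum has modulus $t\nu/E$. At time $2^kE$ with $k\le k^*$, it has modulus at least $2^k\nu$. Since $2^{k^*}E>T/4$, condition (1) holds with $\mu_0$.

**What the learner knows.** Let $\Sigma$ list the learner's memory contents after each half-pass. There are $2k^*<m$ half-passes, and we pad the list with constants. The $p$th entry depends only on the previous entry and on the tables with $j\equiv p\pmod 2$.

Write $\pi^{<i}$ for the tables of the blocks before $i$, and put $\gamma_i=\mathbb E[b_i\mid\Sigma,\pi^{<i}]$. Lemma 6, the bound $\ln M\le\ell\le S\ell/N$, and (8) give

$$\frac1N\sum_{i=1}^N\mathbb E|\gamma_i|\le m\sqrt{\frac{4mS\ell}{NM}}\le\frac14. \tag{9}$$

**Regret against $u$.** In stage 1 the regret is at least $-\nu\|u\|^2/2=-N/72$. In stage 2 it is nonnegative.

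Now consider the rounds of stage 3 for block $i$. The point $u$ has total loss $-G_0|\sum_r\epsilon^i_r|$. Since $\epsilon^i$ is marginally uniform, Khintchine's inequality bounds the expectation of this loss by $-G_0\sqrt{\tau/2}$.

For the learner, condition on $\Sigma$, $\pi^{<i}$ and $\epsilon^1,\dots,\epsilon^{i-1}$. These earlier signs are generated from $\pi^{<i}$ and fresh coins, so $b_i$ still has conditional mean $\gamma_i$. Hence $\epsilon^i$ has density $1-\gamma_i\operatorname{sign}(\sum_r\epsilon^i_r)$ with respect to the uniform law.

The learner's loss is $G_0\sum_r\epsilon^i_r\zeta_r$, where $\zeta_r\in[-1,1]$ depends only on the preceding signs. Under the uniform law, $\sum_r\epsilon^i_r\zeta_r$ has mean zero and second moment at most $\tau$. The learner's conditional expected loss is therefore at least $-|\gamma_i|G_0\sqrt\tau$.

Summing over blocks and applying (9),

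$$\mathbb E[R_T]\ge\left(\frac1{\sqrt2}-\frac14\right)G_0N\sqrt\tau-\frac N{72}\ge\frac{G_0\sqrt{NT}}6=\frac{G_0^2}{\mu_0}\cdot\frac{\nu\sqrt{NT}}{24\,G_0E}.$$

Finally, substitute $N\ge\min(S,d)/(2d_0)$ and $E\le512m^5S$. $\square$

## 5 DISCUSSION AND CONNECTIONS WITH VARIANCE REDUCTION

We have determined how much of the past a learner must keep in order to benefit from the curvature of the cumulative loss. In the worst case, no data structure improves on a uniformly sampled replay buffer by more than logarithmic factors.

The gradient of a replayed divergence is

$$\nabla B_i(x)=\nabla f_i(x)-\nabla f_i(z_i).$$

This is the correction term of SAGA (Defazio et al., 2014). SAGA adds back the average of the stored gradients, so that its iterates approach the leader. Algorithm 1 omits that average and leaves the linear part of the losses to the online learner. Replay then has only one task, which is to locate the center of the accumulated curvature.

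Several questions remain. The logarithmic losses in Theorem 3 are large: the proof loses a factor of order $\Lambda^{25}$. Thus it identifies polynomial rates, but does not describe the transition near $S=\kappa$ or dimensions below polylogarithmic. It also counts bits, so it does not apply to learners that store exact real numbers. Finally, the hard losses are built for the purpose. It would be useful to know whether (3) is already tight for generalized linear losses such as the Huber loss.

## A PROOFS

The first lemma provides the hint routines. Parts (a) and (c) are standard analyses of stochastic gradient descent (Rakhlin et al., 2012; Needell et al., 2014). Part (b) combines an averaged perturbed minimizer, akin to the functional Steiner point of Sellke (2020), with the multiplicative stability idea of Abernethy et al. (2019).

**Lemma 4.** *There are hint routines with the following accuracies:*

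- *(a) $\alpha=0$ and $\rho^2=4/(s+1)$.*
- *(b) $\alpha=7$ and $\rho^2=20/T+1000\,d\ln T/r^2$, provided $r=\lfloor s/K\rfloor\ge1$.*
- *(c) $\alpha=2/K$ and $\rho^2=4/T$, provided $s\ge\kappa K^2$.*

*Proof.* Denote the samples by $B^1,B^2,\dots$. On $W$ they satisfy $0\le B^j\le2GD$ and $\|\nabla B^j\|\le2G$. Their mean $\overline B$ is $\mu$-strongly convex on $W$.

**(a)** Run projected stochastic gradient descent from any $x_1\in W$ with steps $1/(\mu(j+1))$. Put $U=4G^2/\mu^2$ and $e_j=\mathbb E\|x_j-c\|^2$. Since $\langle\nabla\overline B(x),x-c\rangle\ge\mu\|x-c\|^2$,

$$e_{j+1}\le\frac{j-1}{j+1}e_j+\frac U{(j+1)^2}.$$

As $e_1\le U$, induction gives $e_j\le U/j$. Return $x_{s+1}$.

**(c)** Use the constant step $\eta=1/(LK)$ instead. Each $B^j$ is nonnegative and $L$-smooth on $H$, so $\|\nabla B^j\|^2\le2LB^j$. Conditional on $x_j$,

$$\begin{aligned}\mathbb E\|x_{j+1}-c\|^2&\le(1-\eta\mu)\|x_j-c\|^2-2\eta\big(\overline B(x_j)-\overline B(c)\big)+2L\eta^2\overline B(x_j)\\&\le(1-\eta\mu)\|x_j-c\|^2+2L\eta^2\overline B(c).\end{aligned}$$

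After $s\ge\kappa K^2$ steps, the error is at most $e^{-K}D^2+2\overline B(c)/(K\mu)$.

**(b)** We describe one stage, which uses $r$ samples to improve a point $v^0\in W$. Let $\lambda=\mu r/(2e)$ and $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=32G^2\ln T$. Define

$$\Psi_{j,\xi}(x)=\frac\lambda2\|x-v^0\|^2+\langle\xi,x-v^0\rangle+\sum_{i<j}B^i(x),\qquad\Phi_j=\mathbb E_\xi\min_W\Psi_{j,\xi}.$$

Let $x_j(\xi)$ minimize $\Psi_{j,\xi}$ over $W$, and put $\overline x_j=\mathbb E_\xi\, x_j(\xi)$. The stage returns $v=\frac1r\sum_{j\le r}\overline x_j$.

Fix $j$. Let $g=\nabla B^j(\overline x_j)$, and let $A(x)=B^j(\overline x_j)+\langle g,x-\overline x_j\rangle$, so that $A\le B^j$. The minimizer of $\Psi_{j,\xi}+A$ is $x_j(\xi+g)$. Therefore

$$\min_W\Psi_{j+1,\xi}\ge\min_W(\Psi_{j,\xi}+A)\ge\min_W\Psi_{j,\xi}+A(x_j(\xi+g)).$$

The minimum also cannot decrease, because $B^j\ge0$. Writing $[a]_+=\max(a,0)$, we conclude that

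$$\Phi_{j+1}-\Phi_j\ge\mathbb E_\xi[A(x_j(\xi+g))]_+.$$

The density of $\xi$ exceeds $e$ times the density of $\xi+g$ only where $-\langle\xi,g\rangle>\sigma^2/2$. This event has probability at most $\exp(-\sigma^2/(32G^2))=1/T$. Since $A\le2GD\le4G^2/\mu$ on $W$,

$$B^j(\overline x_j)=\mathbb E_\xi A(x_j(\xi))\le\mathbb E_\xi[A(x_j(\xi))]_+\le e(\Phi_{j+1}-\Phi_j)+\frac{4G^2}{\mu T}.$$

We have $\Phi_1\ge-\sigma^2d/(2\lambda)$ and $\Phi_{r+1}\le\frac\lambda2\|c-v^0\|^2+\sum_jB^j(c)$. Moreover, $\overline x_j$ is independent of $B^j$. Summing over $j$ and applying Jensen's inequality,

$$\mathbb E\,\overline B(v)\le e\left(\overline B(c)+\frac{\lambda\|c-v^0\|^2}{2r}+\frac{\sigma^2d}{2\lambda r}\right)+\frac{4G^2}{\mu T}.$$

Strong convexity turns this into

$$\mathbb E\|v-c\|^2\le\frac12\|v^0-c\|^2+\frac{2(e-1)\overline B(c)}\mu+\frac{2e^2\sigma^2d}{\mu^2r^2}+\frac{8G^2}{\mu^2T}.$$

Run $K$ stages on fresh samples. The initial error shrinks to $2^{-K}D^2\le4G^2/(\mu^2T)$, and the other terms at most double. $\square$

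The next lemma turns tables into losses. Dividing a chain into odd and even links is familiar from distributed optimization (Arjevani & Shamir, 2015). Here all the pieces must also share a minimizer, so strong convexity cannot come from adding a known regularizer.

**Lemma 5.** *Let $m\ge2$ and $M\le2^{m/2}$. Put*

$$n=72m^3,\qquad d_0=mn,\qquad L_0=168^2m^8d_0,\qquad\nu=\frac1{36d_0},\qquad Q=[-1,1]^{d_0}.$$

*There are vectors $w_1,\dots,w_M\in\{\pm1\}^n$, where $w_a$ has first coordinate $(-1)^a$, and nonnegative convex $L_0$-smooth functions $f_{j,\pi}$ on $\mathbb R^{d_0}$, indexed by $j\in[m]$ and maps $\pi:A\to[M]$ with $\emptyset\ne A\subset[M]$, such that the following holds.*

*Given tables $\pi_1,\dots,\pi_m:[M]\to[M]$, define $a_0=1$, $a_j=\pi_j(a_{j-1})$ and $u=(w_{a_1},\dots,w_{a_m})$. Then:*

1. *$f_{j,\pi_j|_A}(u)=0$ for all $j$ and $A$.*
2. *If $a_{j-1}\in A_j$ for every $j$, then $\sum_jf_{j,\pi_j|_{A_j}}$ is $\nu$-strongly convex on $Q$.*

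*Proof.* **The code.** Let $\delta=1/(2m+1)$ and $\theta=\frac{1+\delta}{1-\delta}=1+\frac1m$. Choose all coordinates of the $w_a$ but the first at random. By Hoeffding's inequality, a given pair has $|\langle w_a,w_{a'}\rangle|>\delta n$ with probability at most $2e^{-\delta^2n/8}\le2e^{-m}$. As $M^2e^{-m}<1$, some choice satisfies

$$(1-\delta)n\le\|w_a-w_{a'}\|_1\le(1+\delta)n\qquad\text{for all }a\ne a'. \tag{10}$$

**The functions.** Write $x\in Q$ as $(x_1,\dots,x_m)$ with $x_j\in[-1,1]^n$, and set $x_0=w_1$. Define

$$\lambda_{j,a}(x)=\|x_j-w_{\pi(a)}\|_1-\theta\|x_{j-1}-w_a\|_1,\qquad\phi(x)=6m^2\Big[\max_{a\in A}\lambda_{j,a}(x)\Big]_+.$$

On a cube, the $\ell_1$ distance to a vertex is affine. So each $\lambda_{j,a}$ is affine on $Q$, and $\phi$ is convex and $12m^2$-Lipschitz in $\ell_1$.

Let $y(x)\in\mathbb R^{d_0}$ be obtained by applying $t\mapsto1-|t|$ to every coordinate of $x$. Set

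$$\psi=\sqrt{\phi^2+\|y\|^2}-\sum_iy_i,\qquad P=\tfrac12[\psi]_+^2.$$

As a function of $(\phi,y)$, the expression for $\psi$ is convex, nondecreasing in $\phi\ge0$, and nonincreasing in each $y_i$. Each $y_i$ is concave in $x$. Hence $P$ is convex on $Q$. Also $0\le P\le\phi^2/2$, because $y\ge0$. Our loss is the Moreau envelope

$$f_{j,\pi}(x)=\min_{x'\in Q}\left\{P(x')+\frac{L_0}2\|x-x'\|^2\right\}.$$

It is nonnegative, convex and $L_0$-smooth on $\mathbb R^{d_0}$. If $x'$ attains the minimum, then $\nabla f_{j,\pi}(x)=L_0(x-x')$, and this is a subgradient of $P$ at $x'$ relative to $Q$.

**Part 1.** We have $\lambda_{j,a_{j-1}}(u)=0$. For any other $a$, (10) gives $\lambda_{j,a}(u)\le(1+\delta)n-\theta(1-\delta)n=0$. So $\phi(u)=0$, and the loss vanishes at $u$.

**Part 2.** Write $\lambda^*_j=\lambda_{j,a_{j-1}}$ and define the polytopes

$$\Omega_j(b)=\{x\in Q:\ 6m^2\lambda^*_j(x)\ge b\|x-u\|_1\}.$$

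We show that the sets $\Omega_j(3)$ cover $Q$, and that the $j$th loss is strongly convex on $\Omega_j(3)$.

*Covering.* Put $r_j=\|x_j-w_{a_j}\|_1$. Then $r_0=0$ and $r_j=\theta r_{j-1}+\lambda^*_j(x)$. Since $\sum_{i<m}\theta^i\le2m$, we get $\|x-u\|_1=\sum_jr_j\le2m^2\max_j\lambda^*_j(x)$. So $x\in\Omega_j(3)$ for some $j$.

*Curvature of $P$ on $\Omega_j(2)$.* Now fix $j$ and use the table $\pi_j|_{A_j}$. Let $\zeta=(\phi,y)$. On $\Omega_j(2)$ we have

$$\|y\|_1\le\|x-u\|_1\le\phi/2,$$

so $\psi\ge\|\zeta\|/2$, and $\zeta\ne0$ except at $u$.

Move along a segment in $\Omega_j(2)$ at unit speed. Then $\zeta$ is piecewise affine, and $\|\dot\zeta\|\ge\|\dot y\|=1$ on each piece. Decompose $\dot\zeta=p\,\zeta/\|\zeta\|+q$ with $q\perp\zeta$. With $\mathbf e=(0,1,\dots,1)$, differentiation gives

$$\dot\psi=\frac{\psi}{\|\zeta\|}p-\langle\mathbf e,q\rangle,\qquad\ddot P=\dot\psi^2+\frac\psi{\|\zeta\|}\|q\|^2\ge\dot\psi^2+\frac12\|q\|^2.$$

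The first identity implies $p^2\le8\dot\psi^2+8d_0\|q\|^2$. Hence

$$1\le p^2+\|q\|^2\le18d_0\ddot P.$$

At the finitely many breakpoints, convexity means that $\dot P$ can only jump upward. So $P$ is $2\nu$-strongly convex on $\Omega_j(2)$.

*Passing to the envelope.* Let $x\in\Omega_j(3)$, with minimizer $x'$. From $\frac{L_0}2\|x-x'\|^2\le P(x)\le\phi(x)^2/2$ and $\phi(x)\le12m^2\|x-u\|_1$, we obtain

$$\|x-x'\|_1\le\sqrt{d_0/L_0}\;\phi(x)\le\frac{\|x-u\|_1}{14m^2}.$$

The function $6m^2\lambda_j^*-2\|\cdot-u\|_1$ is $14m^2$-Lipschitz in $\ell_1$, and its value at $x$ is at least $\|x-u\|_1$. Thus $x'\in\Omega_j(2)$.

Take a second point $\tilde x\in\Omega_j(3)$ with minimizer $\tilde x'$, and write $f$ for the $j$th loss. Strong convexity of $P$ on $\Omega_j(2)$ gives

$$\begin{aligned}\langle\nabla f(x)-\nabla f(\tilde x),x-\tilde x\rangle&\ge2\nu\|x'-\tilde x'\|^2+L_0\|(x-x')-(\tilde x-\tilde x')\|^2\\&\ge\nu\|x-\tilde x\|^2.\end{aligned}$$

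Finally, every segment in $Q$ splits into finitely many pieces, each inside some $\Omega_j(3)$. On each piece, one summand is $\nu$-strongly convex and the others are convex. The sum is continuously differentiable, so it is $\nu$-strongly convex along the whole segment. $\square$

The last lemma is the pointer-chasing argument of Nisan & Wigderson (1993); see also Yehudayoff (2020). We apply it to many copies at once, in the spirit of Jain et al. (2003), and prove the exact form we need.

**Lemma 6.** *Let $M$ be even, and let $\pi^i_j:[M]\to[M]$, for $i\in[N]$ and $j\in[m]$, be independent uniformly random tables. Put $a^i_0=1$ and $a^i_j=\pi^i_j(a^i_{j-1})$. Let $\Sigma=(\Sigma_1,\dots,\Sigma_{m-1})$, where $\Sigma_p$ is a string of $b$ bits determined by the earlier strings and the tables with $j\equiv p\pmod2$. Then*

$$\frac1N\sum_{i=1}^N\mathbb E\left|\mathbb E\big[(-1)^{a^i_m}\mid\Sigma,\pi^{<i}\big]\right|\le m\sqrt{\frac{2m(b/N+\ln M)}M}.$$

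*Proof.* Let $I_i=I(\pi^i;\Sigma\mid\pi^{<i})$ denote conditional mutual information. By the chain rule, $\sum_iI_i\le mb$.

Fix $i$, and define $Z_0=\pi^{<i}$ and $Z_p=(Z_{p-1},\Sigma_p,a^i_p)$. Given $Z_{p-1}$, the new information in $Z_p$ depends only on tables with the parity of $p$. By induction, the odd and even tables remain independent given each $Z_p$. In addition, passing from $Z_{p-1}$ to $Z_p$ does not change the law of the tables with the parity of $p+1$.

Let $\Delta_p$ be the expected total variation distance between the law of $a^i_{p+1}$ given $Z_p$ and the uniform law. Then $\Delta_0=0$. For $p\ge1$, let $\delta_a\in[0,1]$ be the distance from uniform of the law of $\pi^i_{p+1}(a)$ given $Z_{p-1}$. The preceding paragraph shows that $\Delta_p=\mathbb E[\delta_{a^i_p}]$. Replacing $a^i_p$ by a uniform index gives

$$\Delta_p\le\Delta_{p-1}+\frac1M\sum_a\mathbb E[\delta_a].$$

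The entries of $\pi^i$ are independent of each other and of $Z_0$, and the revealed pointers have entropy at most $m\ln M$. Therefore

$$\sum_aI\big(\pi^i_{p+1}(a);Z_{p-1}\big)\le I(\pi^i;Z_{p-1})\le I_i+m\ln M.$$

By Pinsker's and Jensen's inequalities, $\frac1M\sum_a\mathbb E[\delta_a]\le\sqrt{(I_i+m\ln M)/(2M)}$. Consequently,

$$\Delta_{m-1}\le m\sqrt{\frac{I_i+m\ln M}{2M}}.$$

The variable $Z_{m-1}$ determines $(\Sigma,\pi^{<i})$, and parity is balanced on $[M]$. So the $i$th term in the statement is at most $2\Delta_{m-1}$. Averaging over $i$ and applying Jensen's inequality once more completes the proof. $\square$
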